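# A Lattice Dichotomy for Finite Triangle-Free Up-Directed Parthood Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Mani and Radeleczki, a parthood relation is transitive exactly when its lattice of local upper approximations is completely distributive. A finite up-directed parthood space with this property has a greatest element. In this paper it is determined how far the lattice condition can be weakened, for finite spaces without directed triangles, before that conclusion is lost. A lattice variety forces a greatest element if and only if it omits a certain nine-element lattice $K$. In every variety containing $K$, there are such spaces with at most $n$ elements ($n$ large) in which every granule must be iterated at least $\log\log n+\log\log\log n-11$ times before it covers the space. Conversely, $2\lceil\log\log n\rceil$ iterations of a suitable granule always suffice. It also follows that the largest girth of a loopless $n$-vertex digraph in which every two vertices have a common out-neighbour is $\Theta(\log\log n)$.

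## 1. Introduction

In the relational approach to rough sets, approximations are built from the neighborhoods of a binary relation $R$ on a set $S$. Directed rough sets were introduced by Mani and Radeleczki [1] and developed further in [2]. They model a *part of* relation that is reflexive and antisymmetric, and under which any two objects are parts of a common whole. Transitivity is not assumed.

The strength of transitivity is measured in [1, Section 7] by the lattice $\wp(S)^\triangle$ of local upper approximations. For a reflexive antisymmetric relation, this lattice is completely distributive if and only if the relation is transitive. Later work of Järvinen and Radeleczki [3, 4] studies complete distributivity, and related algebras, for reflexive relations in general. These lattice results make no use of up-directedness.

In a finite transitive space, up-directedness produces a single whole of which everything is a part. Two questions arise. Which lattice identities weaker than distributivity still produce such a whole? When there is none, how many *part of* steps are needed to connect every object to one fixed object? The least such number is called the *radius* of the space.

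Both questions are studied here for finite spaces without directed triangles, a class that includes all finite transitive parthood spaces. The answer depends on the identity

$$(x\vee z)\wedge(y\vee z)=z\vee\big((x\vee z)\wedge(y\vee z)\wedge(x\vee y)\big).\tag{wmod}$$

It holds in a lattice exactly when a certain nine-element lattice $K$ is not a sublattice. If $\wp(S)^\triangle$ satisfies it, then $S$ has a greatest element. In every lattice variety that does not satisfy it, the largest radius on at most $n$ elements has order $\log\log n$. This is also the largest order possible with no restriction on the lattice or on triangles. The leading constant is shown to lie between $1$ and $2$, but it is not determined.

The combinatorial side of the problem has a separate history. Tournaments have radius at most two [5]. Myers [6] conjectured that a loopless digraph in which every two vertices have a common neighbour in a fixed direction has bounded girth. Charbit [7] refuted the strongest form of this conjecture. Anbalagan et al. [8] refuted it in full by means of a theorem of Haight [9] on difference sets, without estimating the size of their examples. More recently, Kirkpatrick et al. [10, Theorem 5] showed that such a digraph has a dominating set of size $O(\sqrt n\log n)$. The construction below uses no additive number theory, and it gives the correct order of the largest girth.

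Background is collected in the next section. Upper bounds for the radius are proved in the third section, and examples are given in the fourth. Greatest elements are obtained from (wmod) in the fifth section. Groupoids without short closed walks are constructed in the sixth, and they are converted into parthood spaces in the seventh, where the dichotomy is proved. Open questions are listed in the last section.

## 2. Some Background

All spaces are nonempty, and all logarithms are to the base two. As in [1], relations are written in prefix form.

### 2.1 Directed Rough Sets

**Definition 1.** A set $S$ with a binary relation $R$ is an *up-directed parthood space* if it satisfies

$$(\forall a,b)(\exists c)\ Rac\ \&\ Rbc\tag{up-dir}$$

$$(\forall a)\ Raa\tag{reflexivity}$$

$$(\forall a,b)(Rab\ \&\ Rba\longrightarrow a=b).\tag{anti-sym}$$

The *neighborhood* (or *granule*) of $a$ is $[a]=\{x:Rxa\}$, and its *inverse neighborhood* is $[a]_i=\{x:Rax\}$. The *local upper approximations* of $A\subseteq S$ are

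$$A^\triangle=\bigcup_{a\in A}[a]_i,\qquad A^\blacktriangle=\bigcup_{a\in A}[a].$$

The family $\wp(S)^\triangle=\{A^\triangle:A\subseteq S\}$ is a complete lattice under inclusion. Joins are unions. The meet of a family is the union of the inverse neighborhoods contained in its intersection.

A *greatest element* of $U\subseteq S$ is an element $g\in U$ with $U\subseteq[g]$. A *cycle* of length $k\ge2$ is a sequence of distinct elements $x_1,\dots,x_k$ with $Rx_1x_2,\dots,Rx_{k-1}x_k,Rx_kx_1$. The *girth* is the least length of a cycle. A space is *triangle-free* if it has no cycle of length three.

### 2.2 Lattice Concepts

**Definition 2.** Let $K$ be the lattice of those sets $Y\subseteq\{\alpha,\beta,\gamma,\zeta\}$, other than $\{\zeta\}$, that contain $\zeta$ whenever they contain $\alpha$ or $\beta$. With braces omitted,

$$K=\{\emptyset,\ \gamma,\ \gamma\zeta,\ \alpha\zeta,\ \beta\zeta,\ \alpha\beta\zeta,\ \alpha\gamma\zeta,\ \beta\gamma\zeta,\ \alpha\beta\gamma\zeta\}.$$

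Joins in $K$ are unions. Meets are intersections, except that the intersection $\{\zeta\}$ is replaced by $\emptyset$. Thus $K$ is the eight-element Boolean lattice with one atom doubled into $\gamma<\gamma\zeta$. It is not modular. It occurs in McKenzie's list of lattices whose varieties cover the variety of the pentagon [11, 12], although this fact is not used in the proofs.

### 2.3 Groupoids and Walks

An up-directed relation gives rise to groupoids in which $ab$ is a common upper bound of $a$ and $b$, with $ab=b$ whenever $Rab$. Conversely, a groupoid gives rise to the up-directed relation formed by the pairs $(a,ab)$ and $(b,ab)$. See [13] and [1, Section 2].

**Definition 3.** A *walk* of length $k\ge1$ in a groupoid $G$ is a sequence $v^0,\dots,v^k$, together with a binary *side word* $\varepsilon_0\dots\varepsilon_{k-1}$, such that

$$v^{t+1}\in v^tG\ \text{ if }\varepsilon_t=0,\qquad v^{t+1}\in Gv^t\ \text{ if }\varepsilon_t=1.$$

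The walk is *closed* if $v^k=v^0$. In that case its side word is read cyclically.

A closed walk in a direct product projects to a closed walk, with the same side word, in each factor.

## 3. Iterated Granules: Basic Results

In an up-directed space any two elements share a granule, so $A^{\triangle\blacktriangle}=S$ for every nonempty $A$. Mixed iterations therefore stabilize at once, and only iteration in one direction is considered.

**Definition 4.** The *$r$-fold granules* of $c\in S$ are defined by $[c]^0=\{c\}$ and $[c]^{r+1}=([c]^r)^\blacktriangle$. The *radius* $\operatorname{rad}S$ is the least $r$ for which $[c]^r=S$ for some $c$.

For reflexive $R$, the set $[c]^r$ consists of the elements from which $c$ can be reached in at most $r$ steps. So $S$ has a greatest element if and only if $\operatorname{rad}S\le1$.

**Proposition 1.** *Let $S$ be finite, reflexive and up-directed.*

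1. *Any $2^r$ elements, repetitions allowed, lie in a common $r$-fold granule.*
2. *If every element is related to an element other than itself, then $S$ has a cycle of length at most $\operatorname{rad}S+1$.*
3. *If $R$ is antisymmetric, then the hypothesis of (2) holds exactly when $S$ has no greatest element.*

*Proof.*

1. Induct on $r$. If the two halves of the list lie in $[a]^{r-1}$ and $[b]^{r-1}$, and $c$ is a common upper bound of $a$ and $b$, then the whole list lies in $[c]^r$.
2. Let $[c]^{\operatorname{rad}S}=S$, and let $Rcx$ with $x\ne c$. A shortest path from $x$ to $c$ completes the required cycle.
3. If $[g]_i=\{g\}$, then $g$ is greatest by (up-dir). The converse follows from (anti-sym). ∎

**Theorem 1.** *Let $S$ be reflexive and up-directed, with at most $n$ elements, where $n\ge3$.*

1. *For every $Y\subseteq S$ and $r\ge0$, there is $c\in S$ with $|[c]^r\cap Y|\ge n^{-1/2^r}|Y|$.*
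2. *$\operatorname{rad}S\le2\lceil\log\log n\rceil$.*

*Proof.* For (1), count the $2^r$-tuples from $Y$. By Proposition 1,

$$|Y|^{2^r}\le\sum_{c\in S}|[c]^r\cap Y|^{2^r},$$

and the sum has at most $n$ terms.

For (2), put $j=\lceil\log\log n\rceil\ge1$, so that $n\le2^{2^j}$.

- By (1), every subset of $S$ has at least half of its elements in some $j$-fold granule.
- Apply this $2^j-1$ times to the set of elements not yet covered. At most two elements remain, and one more $j$-fold granule covers them.
- Hence $S$ is a union of $2^j$ granules $[c_t]^j$. Their centres $c_t$ lie in a single $[c]^j$, and so $[c]^{2j}=S$. ∎

**Remark 1.** The exponent $1-2^{-r}$ arising from (1) is familiar from iterated sums of difference bases [14]. A square-root loss like the one behind the factor $2$ in (2) occurs in Stoeckl's deterministic lower bound for finding a missing item in a stream [15].

## 4. Illustrative Examples

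### 4.1 Two Small Spaces

**Example 1.** Let $S=\mathbb Z_3$ and $[a]_i=\{a,a+1\}$. This is an up-directed parthood space without a greatest element. Its lattice $\wp(S)^\triangle$ is the five-element diamond. So even modularity does not force a greatest element when triangles are allowed.

**Example 2.** Let $S=\{1,2,3,4\}$, with

$$[1]_i=\{1,2,4\},\quad[2]_i=\{2,3,4\},\quad[3]_i=\{3,4\},\quad[4]_i=\{4\}.$$

This up-directed parthood space is triangle-free and not transitive. Its lattice has six elements, so it does not contain $K$. Thus the conclusion of Theorem 3 below cannot be strengthened to transitivity.

### 4.2 Slowly Growing Granules

The first part of Theorem 1 is sharp up to an absolute constant.

**Theorem 2.** *Let $r\ge1$, $\ell=2^r$ and $h\ge\ell$. There is an up-directed parthood space with $n$ elements, where $h\le n\le7(4eh/\ell)^\ell$, in which every $r$-fold granule has at most*

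$$\frac{\ell}{h}\,n\ \le\ 29\,n^{1-2^{-r}}$$

*elements.*

*Proof.* Let $\mathcal C$ be the set of chains $F=(F_0\subset\dots\subset F_r)$ of subsets of $\{1,\dots,h\}$ with $|F_t|=2^t$. Put $S=\mathcal C\times\mathbb Z_7$. Relate $(F,s)$ to $(F',s')$ if the two pairs are equal, or if

$$s'-s\in\{1,2,4\}\quad\text{and}\quad F_t\subseteq F'_{t+1}\ \text{ for all }t<r.$$

- **Antisymmetry.** The set $\{1,2,4\}$ is disjoint from its negative in $\mathbb Z_7$.
- **Up-directedness.** Every residue is a difference of two members of $\{1,2,4\}$, which settles the second coordinate. Given $F,F'\in\mathcal C$, the sets $F_t\cup F'_t$ increase with $t$ and have at most $2^{t+1}$ elements. Choosing $F''_r,F''_{r-1},\dots,F''_0$ in this order gives $F''\in\mathcal C$ with $F_t\cup F'_t\subseteq F''_{t+1}$ for all $t<r$.
- **Granules.** If $(F,s)\in[(F',s')]^r$, then $F_0\subseteq F'_r$. By symmetry, exactly a fraction $\ell/h$ of the elements of $S$ satisfy this condition.
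- **Size.** Every singleton occurs as some $F_0$, so $n\ge h$. Also
$$|\mathcal C|=\binom h\ell\prod_{t=1}^r\binom{2^t}{2^{t-1}}\le(eh/\ell)^\ell\,4^\ell.$$
Therefore $\ell/h\le4e(7/n)^{1/\ell}\le4e\sqrt7\,n^{-1/\ell}\le29\,n^{-1/\ell}$. ∎

**Corollary 1.** *Let $\eta(n)$ be the least $r$ such that every up-directed parthood space with at most $n$ elements has an $r$-fold granule containing at least half of its elements. For $n\ge2^{16}$,*

$$\lfloor\log\log n\rfloor-2\le\eta(n)\le\lceil\log\log n\rceil.$$

*Proof.* The upper bound follows from Theorem 1(1). For the lower bound, take $r=\lfloor\log\log n\rfloor-3$ and $h=3\cdot2^r$ in Theorem 2. The space has at most $7(12e)^{2^r}\le2^{2^{r+3}}\le n$ elements, and no $r$-fold granule contains more than a third of them. ∎

## 5. Local Approximations and Greatest Elements

The following fact is of a type that is standard in the theory of lattice varieties [11, 12]. A proof is included for completeness.

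**Proposition 2.** *A lattice satisfies (wmod) if and only if it has no sublattice isomorphic to $K$.*

*Proof.* In $K$, the substitution $x=\alpha\zeta$, $y=\beta\zeta$, $z=\gamma$ gives $\gamma\zeta$ on the left of (wmod) and $\gamma$ on the right.

Conversely, suppose that $x,y,z$ violate (wmod) in a lattice $L$. Put

$$p=x\vee z,\quad q=y\vee z,\quad s=x\vee y,\quad o=p\wedge q\wedge s.$$

Then $z\vee o<p\wedge q$. Define an order-preserving map $\varphi:K\to L$ by the following table.

| $Y$ | $\emptyset$ | $\gamma$ | $\gamma\zeta$ | $\alpha\zeta$ | $\beta\zeta$ | $\alpha\beta\zeta$ | $\alpha\gamma\zeta$ | $\beta\gamma\zeta$ | $\alpha\beta\gamma\zeta$ |
|---|---|---|---|---|---|---|---|---|---|
| $\varphi(Y)$ | $o$ | $z\vee o$ | $p\wedge q$ | $p\wedge s$ | $q\wedge s$ | $s$ | $p$ | $q$ | $x\vee y\vee z$ |

- **Meets.** The eight elements other than $\gamma$ are the meets of the subsets of the three coatoms of $K$. Their images are the corresponding meets of $p,q,s$, so meets among them are preserved. If $Y$ is incomparable with $\gamma$, then $Y\wedge\gamma=Y\wedge\gamma\zeta=\emptyset$. Hence $o\le\varphi(Y)\wedge\varphi(\gamma)\le\varphi(Y)\wedge\varphi(\gamma\zeta)=o$.
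- **Joins.** The element $\varphi(Y)$ lies above $x$, $y$ or $z$ whenever $Y$ contains $\alpha$, $\beta$ or $\gamma$ respectively. The union of two incomparable members of $K$ contains at least two of these three letters, and its image is the join of the corresponding elements among $x,y,z$. So joins are preserved.
- **Injectivity.** Suppose $\varphi(Y)=\varphi(Y')$ with $Y\ne Y'$. Since $\varphi(\gamma)\ne\varphi(\gamma\zeta)$, the sets $Y$ and $Y'$ differ in one of $\alpha,\beta,\gamma$. Meeting both with $\alpha\zeta$, $\beta\zeta$ or $\gamma$ shows that one of $p\wedge s$, $q\wedge s$, $z\vee o$ equals $o$. In the first case $x\le o$, so $p\le z\vee o$. The second case is symmetric. In the third case $z\le s$, so $p\wedge q=o$. Each case contradicts $z\vee o<p\wedge q$. ∎

In particular, (wmod) holds in every modular lattice and in every lattice with fewer than nine elements. In a triangle-free space, it allows upper bounds to be chosen in a special way.

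**Proposition 3.** *Let $S$ be a triangle-free up-directed parthood space such that $\wp(S)^\triangle$ satisfies (wmod). Then one of the groupoids of $S$ satisfies*

$$(\forall a,b)\quad[ab]_i\subseteq[a]_i\cup[b]_i.\tag{tight}$$

*Proof.* If $Rab$, then $ab=b$ is a suitable choice. Otherwise let $c$ be a common upper bound of $a$ and $b$, and put $Z=([c]_i\setminus\{c\})^\triangle$.

- By (anti-sym), $c\notin Z$. By (reflexivity), $[c]_i\subseteq\{c\}\cup Z$.
- Hence $[c]_i$ is contained in both $[a]_i\cup Z$ and $[b]_i\cup Z$. So $c$ belongs to the left side of (wmod) for $x=[a]_i$, $y=[b]_i$, $z=Z$.
- Therefore $c$ belongs to the right side. As $c\notin Z$, there is an element $w$ with
$$c\in[w]_i\subseteq([a]_i\cup Z)\cap([b]_i\cup Z)\cap([a]_i\cup[b]_i).$$
- Suppose $w\in Z$. Then $Rcd$ and $Rdw$ for some $d\ne c$, and also $Rwc$. Here $w\ne c$ because $c\notin Z$, and $w\ne d$ by (anti-sym). So $c,d,w$ form a triangle, which is excluded.
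- Thus $w\notin Z$. Since $w\in[w]_i$, it follows that $w\in[a]_i\cap[b]_i$. Put $ab=w$. ∎

**Theorem 3.** *Let $S$ be a finite triangle-free up-directed parthood space. If $\wp(S)^\triangle$ has no sublattice isomorphic to $K$, then $S$ has a greatest element.*

*Proof.* By Propositions 2 and 3, fix a groupoid of $S$ satisfying (tight). Suppose that the theorem fails, and let $U$ be a minimal nonempty subgroupoid without a greatest element. Let $c\in U$ be arbitrary.

- The set $U\setminus[c]$ is nonempty, and it omits $c$.
- It is a subgroupoid. Indeed, if $ab\in[c]$, then $c\in[ab]_i\subseteq[a]_i\cup[b]_i$, so $a\in[c]$ or $b\in[c]$.
- By minimality, $U\setminus[c]$ has a greatest element $c'$. Thus
$$U\subseteq[c]\cup[c'],\qquad c'\notin[c].\tag{1}$$
- The product $t=cc'$ lies in $U$ and satisfies $Rct$ and $Rc't$. If $t\in[c]$, then $t=c$ by (anti-sym), contrary to $c'\notin[c]$. So $t\in[c']$. Then $t=c'$, and hence $Rcc'$.

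Apply the same argument to $c'$. It yields $c''\in U$ with $Rc'c''$ and $c''\notin[c']$. By (1), $Rc''c$. The element $c''$ differs from $c$ and $c'$, since these two lie in $[c']$. So $c,c',c''$ form a triangle, a contradiction. ∎

**Remark 2.** Deleting a neighborhood and using induction is the method of Chvátal and Lovász [16] for quasi-kernels. Condition (tight) ensures that what remains is again up-directed.

## 6. Groupoids without Short Closed Walks

The construction has two ingredients. The first forms unions for some time and then selects an item missing from the union. This device appears in bounded labelling schemes [17] and in missing item finding [15]. Here it is followed by a sequence of projections, so that it excludes a prescribed side pattern.

**Proposition 4.** *Let $k=a+w$ with $1\le w\le a$, and let $p=p_0\dots p_{w-1}$ be a binary word. There is a groupoid $G_p$ with $\log|G_p|\le7\cdot2^a$ in which no closed walk of length $k$ has $p$ as a factor of its cyclic side word.*

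*Proof.* Put $H=\{1,\dots,2^a+1\}$. For $0\le t<a$, let $X_t$ be the family of nonempty subsets of $H$ with at most $2^t$ elements. For $a\le t<k$, let $X_t$ be the family of singletons of $H$. Read the indices modulo $k$, and define $m_t:X_t\times X_t\to X_{t+1}$ by

$$m_t(A,B)=\begin{cases}A\cup B&\text{if }t<a-1,\\ \{\min(H\setminus(A\cup B))\}&\text{if }t=a-1,\\ A&\text{if }t\ge a\text{ and }p_{t-a}=0,\\ B&\text{if }t\ge a\text{ and }p_{t-a}=1.\end{cases}$$

The second case is defined because $|A\cup B|\le2^a$ there. Let $G_p=X_0\times\dots\times X_{k-1}$, with multiplication

$$(uv)_{t+1}=m_t(u_t,v_t).$$

Suppose that a closed walk $v^0,\dots,v^k$ has $p$ in its cyclic side word. Rotate it so that $\varepsilon_a\dots\varepsilon_{k-1}=p$. Let $A_t$ be coordinate $t$ of $v^t$, for $0\le t\le k$. Then $A_k=A_0$. Moreover $A_{t+1}$ has the form $m_t(A_t,B)$ if $\varepsilon_t=0$, and $m_t(B,A_t)$ if $\varepsilon_t=1$. Consequently

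$$A_0\subseteq A_1\subseteq\dots\subseteq A_{a-1},\qquad A_a\cap A_{a-1}=\emptyset,\qquad A_a=A_{a+1}=\dots=A_k.$$

So the nonempty set $A_0$ is disjoint from itself, a contradiction.

For the size, use $\sum_{j\le d}\binom Nj\le(eN/d)^d$ for $1\le d\le N$. It gives $\log|X_t|\le2^t(a-t+3)$ for $t<a$. Therefore

$$\log|G_p|\le2^a\sum_{j\ge1}(j+3)2^{-j}+w(a+1)\le5\cdot2^a+2\cdot2^a.\qquad∎$$

The second ingredient is that only a small fraction of the patterns has to be excluded. The proof uses the random minimum rule known from winnowing [18].

**Proposition 5.** *For each $w\ge1$ there is a set $W\subseteq\{0,1\}^w$ with $|W|\le3\cdot2^w/w$ such that every cyclic binary word of length at least $w$ has a factor in $W$.*

*Proof.* For $w\le3$, take all words. Let $w\ge4$, $q=\lceil\log w\rceil$ and $m=w-q+1\ge w/2$. A word of length $w$ has factors of length $q$ at $m$ positions.

Given a linear order on $\{0,1\}^q$, let $W$ consist of the words whose initial factor of length $q$ is least among their factors of that length, ties being allowed. In a cyclic word, any position carrying the least factor of length $q$ starts a member of $W$. It remains to find an order for which $W$ is small. Choose the order uniformly at random.

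- If a word $x$ has $d(x)$ distinct factors of length $q$, then $x\in W$ with probability $1/d(x)$.
- Let $f(x)$ count the ordered pairs of positions, equal positions included, that carry equal factors. By the Cauchy–Schwarz inequality, $d(x)f(x)\ge m^2$.
- In a uniformly random word, the factors at two distinct positions agree with probability $2^{-q}$, even if they overlap. This is because each letter of the later factor is independent of the letters before it. So the average of $f(x)$ is at most $m+m^22^{-q}$.

The expected density of $W$ is therefore at most $1/m+2^{-q}\le3/w$. ∎

**Theorem 4.** *For each $r\ge2$ there is a finite groupoid $V$ with*

$$\log|V|\le189\cdot2^r/r$$

*that has no closed walk of length at most $r$.*

*Proof.* For $2\le k\le r$, put $a=\lceil k/2\rceil$ and $w=\lfloor k/2\rfloor\ge k/3$. Take $W$ from Proposition 5, and let $V_k=\prod_{p\in W}G_p$.

The side word of a closed walk of length $k$ in $V_k$ would contain some $p\in W$. Its projection to $G_p$ would then contradict Proposition 4. So $V_k$ has no closed walk of length $k$. Also

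$$\log|V_k|\le\frac{3\cdot2^w}{w}\cdot7\cdot2^a\le63\cdot\frac{2^k}{k}.$$

Let $V=V_2\times\dots\times V_r$. It has no closed walk of length $2,\dots,r$. It has none of length one either, since such a walk could be traversed twice.

Finally, $\sum_{k=2}^r2^k/k\le3\cdot2^r/r$. This is checked directly for $r\le3$. For $r\ge4$ it follows by induction from $\frac{3}{2(r-1)}\le\frac2r$. ∎

## 7. Local Approximations in the Variety of $K$

The groupoids of Theorem 4 carry no control over the lattice of approximations. The next construction supplies that control, at the cost of squaring the number of elements.

**Definition 5.** Let $V$ be a finite groupoid without closed walks of length at most two, and let $E$ be the set of its two-element subsets. For each $e=\{u,v\}\in E$, let $\pi(e)$ be one of the products $uv$, $vu$. Note that $\pi(e)\notin e$. The *pair space* of $V$ is the disjoint union $S_V=V\sqcup E$, with the relation given by

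$$[u]_i=\{u\}\cup\{e\in E:u\in e\}\qquad(u\in V),\tag{point}$$

$$[e]_i=\{e\}\cup[\pi(e)]_i\qquad(e\in E).\tag{pair}$$

**Theorem 5.** *Let $r\ge2$, and let $V$ be a finite groupoid without closed walks of length at most $r$. Then:*

1. *$S_V$ is an up-directed parthood space with at most $|V|^2$ elements and no greatest element;*
2. *its girth exceeds $r$, and its radius is at least $r$;*
3. *$\wp(S_V)^\triangle$ embeds into a direct power of $K$.*

*Proof.* Extend $\pi$ to $S_V$ by putting $\pi(u)=u$ for $u\in V$.

**(1) and (2).**

- Reflexivity and the size bound are clear. Each $[x]_i$ contains $[\pi(x)]_i$, and $\{u,v\}\in[u]_i\cap[v]_i$ for distinct $u,v\in V$. So (up-dir) holds.
- Let $Rxy$ with $x\ne y$. If $y\in V$, then $x\in E$ and $\pi(x)=\pi(y)$. If $y\in E$, then $\pi(x)\in y$, so $\pi(x),\pi(y)$ is a walk of length one in $V$.
- A cycle of length $k$ in $S_V$ must meet $E$. Its image under $\pi$ therefore gives a closed walk in $V$ of length between $1$ and $k$. Hence $k>r$, and in particular $R$ is antisymmetric.
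- Every element is related to another element. By Proposition 1, there is no greatest element, and $\operatorname{rad}S_V\ge r$.

**(3).** A set $A\subseteq S_V$ belongs to $\wp(S_V)^\triangle$ if and only if, for every $e=\{u,v\}\in E$,

$$(u\in A\text{ or }v\in A)\longrightarrow e\in A,\tag{up}$$

$$e\in A\longrightarrow A\cap\{u,v,\pi(e)\}\ne\emptyset.\tag{supp}$$

Indeed, every inverse neighborhood satisfies these conditions, and unions preserve them. Conversely, suppose that $A$ satisfies them. Then $[u]_i\subseteq A$ for each $u\in A\cap V$. Each $e\in A\cap E$ either lies in such a set $[u]_i$, or has $\pi(e)\in A$, in which case $[e]_i\subseteq A$. So $A$ is a union of inverse neighborhoods.

It follows that $A\wedge B$ is obtained from $A\cap B$ by deleting each $e=\{u,v\}$ for which $A\cap B$ misses $\{u,v,\pi(e)\}$. The resulting set satisfies (up) and (supp), and it contains every subset of $A\cap B$ that satisfies them.

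For $e=\{u,v\}$, identify the four distinct elements $u,v,\pi(e),e$ with $\alpha,\beta,\gamma,\zeta$ respectively, and put

$$h_e(A)=A\cap\{u,v,\pi(e),e\}.$$

- By (up) and (supp), $h_e$ takes its values in $K$.
- It preserves unions. It preserves meets by the descriptions of meets in the two lattices.
- Every element of $S_V$ belongs to one of these four-element sets, so the maps $h_e$ separate the members of $\wp(S_V)^\triangle$.

Together they give an embedding into $K^E$. ∎

**Definition 6.** For a nontrivial lattice variety $\mathcal V$, let $\rho_{\mathcal V}(n)$ be the largest radius of a triangle-free up-directed parthood space $S$ with $|S|\le n$ and $\wp(S)^\triangle\in\mathcal V$.

**Theorem 6 (Dichotomy).** *Let $\mathcal V$ be a nontrivial lattice variety, and write $\lambda=\log\log n$.*

1. *If $K\notin\mathcal V$, then $\rho_{\mathcal V}(n)\le1$ for all $n$.*
2. *If $K\in\mathcal V$ and $\lambda\ge22$, then*
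$$\lambda+\log\lambda-11\ \le\ \rho_{\mathcal V}(n)\ \le\ 2\lceil\lambda\rceil.$$
*The lower bound is witnessed by a space whose girth also exceeds $\lambda+\log\lambda-11$.*

*Proof.* If $K\notin\mathcal V$, then no member of $\mathcal V$ contains $K$, and Theorem 3 gives (1). The upper bound in (2) is Theorem 1.

For the lower bound, put $r=\lfloor\lambda+\log\lambda\rfloor-10$. Then $r\ge\lambda+\log\lambda-11\ge\lambda/2$. Take $V$ from Theorem 4. Its pair space satisfies

$$\log|S_V|\le\frac{378\cdot2^r}{r}<\frac{2^{r+9}}{r}\le\frac{2^\lambda\,\lambda/2}{\lambda/2}=\log n.$$

By Theorem 5, $S_V$ has girth greater than $r\ge3$ and radius at least $r$. Its lattice embeds into a power of $K$, and so belongs to $\mathcal V$. ∎

**Corollary 2.** *For a set $\Sigma$ of lattice identities, the following are equivalent, where $S$ ranges over the finite triangle-free up-directed parthood spaces with $\wp(S)^\triangle\models\Sigma$:*

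1. *every such $S$ has a greatest element;*
2. *the radii of these spaces are bounded;*
3. *$\Sigma$ implies (wmod).*

*Proof.* By Proposition 2, condition (3) says that $K$ is not a model of $\Sigma$. Apply Theorems 3 and 6. ∎

**Corollary 3.** *Let $g(n)$ be the largest girth of a loopless digraph, with at least two and at most $n$ vertices, in which every two vertices have a common out-neighbour. If $\lambda=\log\log n\ge22$, then*

$$\lambda+\log\lambda-10\le g(n)\le2\lceil\lambda\rceil+1.$$

*Proof.* For the lower bound, use the groupoid $V$ from the proof of Theorem 6, with the arcs $(a,ab)$ and $(b,ab)$. For the upper bound, add all loops and apply Theorem 1 and Proposition 1(2). ∎

**Remark 3.** By Corollary 1, half of a space can always be collected under one whole in $\lceil\log\log n\rceil$ steps. Theorem 6 shows that collecting the whole space can take unboundedly many further steps. The extra term $\log\log\log n$ comes from the factor $1/w$ in Proposition 5.

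## 8. Further Directions and Remarks

In this paper

- (wmod) is shown to be the weakest equational condition on $\wp(S)^\triangle$ that forces a greatest element in finite triangle-free up-directed parthood spaces;
- the largest radius in every lattice variety not satisfying it is shown to have order $\log\log n$;
- the guaranteed size of an $r$-fold granule is determined up to an absolute constant, for each $r$ and infinitely many $n$; and
- the largest girth in the problem of Myers is determined up to a factor $2+o(1)$.

Two questions are left open.

The first is the gap between $\log\log n+\log\log\log n$ and $2\log\log n$. Each half of the proof of Theorem 1(2) uses $\lceil\log\log n\rceil$ steps. The first half is sharp up to an additive constant by Corollary 1, but it is not known whether both halves can be nearly sharp in the same space.

The second concerns triangles. By Theorem 3, a finite up-directed parthood space that satisfies (wmod) and has no greatest element must contain a triangle, and Example 1 shows that this case occurs. It is not decided here whether the radii of such spaces are bounded.
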